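# Spectral Gap Thresholds for Ludwig's Algorithm on Binary Absolutely Halting Linear Equations with Min and Max Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ludwig's randomized switching algorithm, in its Random-Facet form, on absolutely halting linear equations with min and max operators (LEMMs) whose $d$ min and max variables have two options each. For stochastic games the algorithm makes $\exp(O(\sqrt d))$ expected switches, by a monotonicity argument that fails with negative coefficients. Chatterjee, Luo, Saona and Svoboda asked whether this bound extends to absolutely halting LEMMs.

We show that, for this algorithm, the answer depends on the spectral gap $\delta$, and we locate two thresholds up to constant factors. For every fixed $\delta$, the worst-case expected number of switches is $\exp(\Theta(\sqrt d))$, although improving switches can form cycles. It changes from $\exp(d^{1/2+o(1)})$ to $\exp(d^{1-o(1)})$ at $\delta=\Theta(\log\log d/\log d)$. It changes from $2^{o(d)}$ to $2^{\Theta(d)}$ at $\delta=\Theta(1/\log d)$. The lower bounds use only max operators.

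**Keywords:** Random-Facet, Policy Iteration, Spectral Gap, Lower Bounds

## 1 Introduction

*Optimization problem.* An LEMM asks for $\mathbf x\in\mathbb R^n$ such that

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_i=\max_{l\in\mathcal N(i)}x_l, & i\in S_{\max},\\
x_i=\mathbf q_i^\top\mathbf x+b_i, & i\in S_{\rm aff},
\end{cases}
$$

where the three index sets partition $[n]$. We call the min and max variables *gates*, and their neighbors *options*. Throughout, the LEMM is *binary*: each gate has two options. The affine rows may have any number of nonzero entries.

*Restrictive condition.* A *policy* $\sigma$ selects one option at each gate, which gives a linear system $\mathbf x=\mathbf Q_\sigma\mathbf x+\mathbf b$. Let

$$\gamma=\max_\sigma\varrho(|\mathbf Q_\sigma|),$$

where $\varrho$ is the spectral radius and the absolute value is entrywise. The LEMM is *absolutely halting* (Condition C1+ of [1]) if $\gamma<1$. Its *spectral gap* is $1-\gamma$.

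*Key open problem.* Chatterjee et al. [1] prove that the spectral gap controls Value Iteration on this class, while Policy Iteration can cycle. Their convergent switching algorithms, SPI and RandSPI, have bounds $2^d$ and $(3/2)^d$ on binary systems with $d$ gates. For simple stochastic games, Ludwig [7] obtains $\exp(O(\sqrt d))$ by recursing on a random gate of one player. Section 5 of [1] asks for an extension of this bound, or for an exponential lower bound. We consider the question for Ludwig's algorithm:

- *Does it remain subexponential when coefficients may be negative?*
- *If not, how large a spectral gap can take the place of monotonicity?*

*Related work on Random-Facet.* Ludwig's algorithm adapts the Random-Facet rule of Kalai [6] and Matoušek, Sharir and Welzl [9]. Gärtner [4] proves the $\exp(O(\sqrt d))$ bound for all acyclic unique sink orientations of cubes, where it is tight by a construction of Matoušek [8]. Friedmann, Hansen and Zwick [3] prove a $2^{\tilde\Omega(m^{1/3})}$ lower bound for shortest path problems with $m$ edges. Foniok et al. [2] record as open whether the subexponential bound for the closely related random-order least-index rule survives directed cycles. None of these analyses involves a spectral gap.

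*Related work on contraction.* With a fixed discount factor, Policy Iteration is strongly polynomial [5, 12], and [1] extends this to stochastic games with a fixed spectral gap. These proofs use both contraction and monotonicity. Our upper bounds use no monotonicity.

Our lower bounds concern an algorithm, not the complexity of the problem. An absolutely halting LEMM is a maximum-norm contraction after rescaling, and a recent preprint [11] gives a quasipolynomial algorithm for such contractions.

*Our contributions.* For $0<\delta\le1$, let $\Phi(d,\delta)$ be one plus the worst-case expected number of switches of Algorithm 1 below. The worst case is over binary LEMMs with at most $d$ gates and spectral gap at least $\delta$, and over initial policies.

1. We construct max-only LEMMs with gap $\Omega(1/\log d)$ that require $2^{\Omega(d)}$ expected switches (Theorem 1).
2. For each fixed $R\ge4$, we construct max-only LEMMs with gap $\Omega\big(\frac{\log\log d}{R\log d}\big)$ that require $\exp(\Omega(d^{1-3/R}))$ expected switches (Theorem 2).
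3. We prove $\Phi(d,\delta)\le\exp(2e^{14H}\sqrt d)$, where $H=\frac1\delta\ln\frac2\delta$ (Theorem 3). So, for fixed $R>6$, the gap in Item 2 has the largest possible order.
4. We prove $\Phi(d,\delta)\le\exp(O(d/\sqrt{\log d}))$ for $\delta\ge25/\ln d$ (Theorem 4). So the gap in Item 1 has the largest possible order.

| Spectral gap $\delta$ | $\Phi(d,\delta)$ |
|---|---|
| fixed | $\exp(\Theta(\sqrt d))$ |
| $\omega(\log\log d/\log d)$ | $\exp(d^{1/2+o(1)})$ |
| $o(\log\log d/\log d)$ and at least $25/\ln d$ | $\exp(d^{1-o(1)})$, but $2^{o(d)}$ |
| at most $c/\ln d$, for an absolute constant $c>0$ | $2^{\Theta(d)}$ |

**Figure 1:** *The regimes of Algorithm 1 on binary absolutely halting LEMMs (Corollary 5).*

## 2 Preliminaries

*Faces.* A *face* $F$ fixes some gates to one option each and leaves the other gates *free*. It defines an LEMM in which the fixed gates have become linear equations. We write $\|\cdot\|$ for the maximum norm.

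### 2.1 Preconditioning

**Proposition 1** (cf. [1, Lemma 2]). *Suppose the spectral gap is at least $\delta$, and let $\theta=1-\delta/2$. There is $\mathbf v>0$ with $|\mathbf Q_\sigma|\mathbf v\le\theta\mathbf v$ for all $\sigma$.*

*Proof.* Among the positive vectors $(\theta\mathbf I-|\mathbf Q_\sigma|)^{-1}\mathbf 1$, let $\mathbf v$ have the largest coordinate sum, attained at $\sigma$. Suppose another option increased a coordinate of $|\mathbf Q_\sigma|\mathbf v$. Switching to it would increase the sum, because these inverses are nonnegative with positive diagonal. Hence $|\mathbf Q_{\sigma'}|\mathbf v\le|\mathbf Q_\sigma|\mathbf v\le\theta\mathbf v$ for all $\sigma'$. □

In the variables $x_i/v_i$, the right-hand side of the LEMM is a $\theta$-contraction in the maximum norm. This remains true if gates are fixed or replaced by constants. In particular, every face $F$ has a unique solution $\mathbf x(F)$, and every policy has a unique value $\mathbf x(\sigma)$.

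A gate is *violated* by $\sigma$ if its unselected option is strictly better at $\mathbf x(\sigma)$: larger for a max gate, smaller for a min gate.

### 2.2 The algorithm

**Algorithm 1** Ludwig's algorithm in Random-Facet form, $\mathsf{RF}(F,\sigma)$

**Require:** $\sigma$ agrees with $F$.

1. If $F$ has no free gate, return $\sigma$.
2. Pick a free gate $i$ uniformly at random.
3. *(First call)* Let $\sigma'=\mathsf{RF}(F\text{ with }i\text{ fixed to }\sigma(i),\ \sigma)$.
4. If $\sigma'$ does not violate $i$, return $\sigma'$.
5. *(Switch)* Let $\sigma''$ be $\sigma'$ with the other option at $i$.
6. *(Second call)* Return $\mathsf{RF}(F\text{ with }i\text{ fixed to }\sigma''(i),\ \sigma'')$.

By induction, the returned policy has value $\mathbf x(F)$. Indeed, $\mathbf x(F)$ solves at least one of the two smaller faces, and it solves the first exactly when $\sigma'$ does not violate $i$.

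Initially all gates are free. The *depth* of a call is its number of fixed gates. Let $N$ be one plus the number of switches. Then $N$ is also the number of calls with no free gate, so $N\le2^d$.

**Remark 1.** Some presentations release gate $i$ in the second call. This makes no difference for monotone max-only systems, where that call never switches $i$ back. We keep $i$ fixed, which guarantees termination on every absolutely halting LEMM. Our upper bounds are for this form. Theorems 1 and 2 hold for both forms (Remark 3).

## 3 Lower Bounds

We arrange groups of gates in a ring. Fixing one gate of a group to its wrong option reverses the preferred option of every gate in the next group. After the switch, the second call therefore starts with that whole next group wrong. A parity circuit makes two wrong fixings cancel, so each group can be used many times.

Cyclic instances go back at least to Morris [10], and replication is used to steer random choices in [3].

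### 3.1 Two constructions

Fix integers $\ell\ge1$ and $M\ge2$, and let $B=12\ell$. Every affine expression below is a separate affine variable.

*Parity stage.* A parity stage has an input $y$ and $M$ *blocks*. Each block contains $B$ *leaves*, which are gates $\max\{y,-y\}$. It outputs their minimum through a balanced tree of $B-1$ min gates. The block outputs are combined by a balanced tree of the operation

$$s\odot s'=\max\{\min\{s,s'\},\,-\max\{s,s'\}\}.$$

The $3(M-1)$ gates of this last tree are *top gates*, and its root is the output $o$. On inputs in $\{r,-r\}$ with $r>0$, the operation multiplies the signs and preserves the magnitude.

**Example 1** (Ring). Take $k=3$ parity stages, with inputs $y_j$ and outputs $o_j$, and set

$$y_{j+1}=1+\tfrac23\,o_j\qquad(\text{indices modulo }3).$$

**Example 2** (Amplified ring). Let $0<\eta\le1/8$. Take $R$ parity stages with

$$y_{j+1}=1+\tfrac23\,o_j\qquad(1\le j\le R).$$

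Stage $k=R+1$ is an *amplifier* with input $y_k$ and $M$ blocks. Each block contains $B$ pairs of gates

$$f=\max\{(1-\eta)g,\,-y_k\},\qquad g=\min\{0,\,f+1\}.$$

The block outputs the maximum of its $g$-gates through a balanced tree. A balanced tree of $M-1$ top gates computes the maximum $o_k$ of the block outputs. Finally, set $y_1=3-4\eta\,o_k$.

*Size and spectral gap.* Both examples have between $2kBM$ and $3kBM$ gates. Each block has at most $3B$ gates, and there are at most $3kM$ top gates.

Every row of every $\mathbf Q_\sigma$ has at most one nonzero entry. Hence $\gamma$ is the largest geometric mean of the absolute weights along a simple cycle of the dependency graph. These cycles are as follows, where the weight of a cycle is the product of its absolute weights.

- In Example 1, every simple cycle has weight $8/27$ and length $O(\log(BM))$.
- In Example 2, a simple cycle through $y_1$ has weight at most $4\eta$ and length $O(k\log(BM))$. Every other simple cycle lies in one pair, with weight $1-\eta$ and length $O(1)$.

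Thus both examples are absolutely halting. Replacing $\min\{s,s'\}$ by $-\max\{-s,-s'\}$ makes them max-only. This preserves all switches and cycle weights, and at most triples cycle lengths.

*Clean faces.* The leaves, $f$-gates and $g$-gates are *sources*. The first displayed option of a source is *normal* and the second is *abnormal*. A face is *clean* if:

- no top gate is fixed;
- each block of a parity stage has at most one fixed gate;
- no $f$-gate or $g$-gate is fixed abnormally.

For a parity stage $j$, let $\chi_j=1$ if its number of abnormally fixed leaves is even, and $\chi_j=-1$ otherwise.

**Lemma 1.** *In either example, let $F$ be a clean face with $\chi_j=-1$ and all other $\chi$ equal to $1$. At $\mathbf x(F)$, the input $y_{j+1}$ is negative and all other stage inputs are positive. In Example 2, moreover, every pair has $g=0$ and $f\ge0$.*

*Proof.* All values in a parity stage with input $y$ are $\pm y$, so $|o|=|y|$. Suppose $y>0$. A block with an abnormally fixed leaf has only free min gates, so it outputs $-y$. In every other block all leaves equal $y$, so it outputs $y$. Therefore

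$$o=\chi y\quad\text{whenever }y>0.\tag{1}$$

By uniqueness, it suffices to exhibit a solution with the claimed properties.

In Example 1, assume $j=1$ by symmetry. Stage 2 is positively homogeneous, so there is $a\in\{\pm1\}$, depending on $F$, with $o_2=ay_2$ whenever $y_2<0$. The vector

$$(y_1,y_2,y_3)=\frac{(45+12a,\ -3,\ 27+6a)}{27+8a}\tag{2}$$

has the claimed signs. It satisfies $y_2=1-\frac23y_1$, $y_3=1+\frac23ay_2$ and $y_1=1+\frac23y_3$, as required.

In Example 2, set every $g$ to $0$, every fixed $f$ to $0$, and every free $f$ to $\max\{0,-y_k\}$. This satisfies the amplifier with $o_k=0$, whatever $y_k$ is. By (1), we then have $y_1=\dots=y_j=3$ and $y_{j+1}=-1$. The next input, if there is one, is $1\pm\frac23>0$. All later inputs are positive by (1). □

### 3.2 Counting the switches

A call $\mathsf{RF}(F,\sigma)$ has *type $j$* if:

- $F$ is clean and all $\chi$ equal $1$;
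- the free sources on which $\sigma$ is abnormal are exactly the free leaves of stage $j$ (the free $f$-gates, if stage $j$ is the amplifier).

The policy is arbitrary on the other gates, so ties at those gates play no role. A pick is *safe* if it lies in a block with no fixed gate.

Consider a call of depth at most $M/B$. It has at least $kBM$ free gates, of which at most $3kM+3B\cdot M/B\le6kM$ are unsafe. Each stage has at least $M/2$ blocks with no fixed gate. Therefore

$$\Pr[\text{the pick is unsafe}]\le\frac1{2\ell},\qquad
\Pr[\text{the pick is a safe leaf of stage }j]\ge\frac1{6k}.\tag{3}$$

The second bound also holds for the safe $f$-gates of the amplifier.

**Lemma 2** (Branching). *Consider a call of type $j$ and depth at most $M/B-\ell$, where $j$ is a parity stage. Follow its chain of first calls for $\ell$ picks. In expectation, at least $\ell/(24k)$ of these picks give rise to a second call of type $j+1$.*

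*Proof.* The input policy is the same along the whole chain. As long as the picks are safe, the face stays clean. A picked leaf of stage $j$ reverses $\chi_j$, and no other pick changes any $\chi$.

Let $X$ count the leaves of stage $j$ that occur among these $\ell$ picks before the first unsafe pick. By (3),

$$\mathbb E X\ge\ell\cdot\frac12\cdot\frac1{6k}.$$

Consider the first, third, fifth, and subsequent odd-numbered leaves counted by $X$. For each of them, the face of the first call satisfies Lemma 1. Every free source has a strictly preferred option at its solution. Hence the returned policy is abnormal, among free sources, exactly on the leaves (or $f$-gates) of stage $j+1$.

The picked leaf is violated because $y_j>0$. The switch makes it normal and restores $\chi_j=1$. So the second call has type $j+1$. There are at least $X/2$ such calls. □

**Lemma 3** (Amplification). *Suppose Example 2 has at most $d$ gates, and consider a call of type $k$ and depth at most $M/B$. With probability at least $1/(6kd)$, its second call has a second call of type $1$.*

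*Proof.* With probability at least $1/(6k)$, the pick is a safe $f$-gate. In the solution of the first call, this pair has $f=-3$ and $g=-2$, and all other pairs have $f=g=0$. The tree of its block is free and $B\ge2$, so $o_k=0$ and all stage inputs equal $3$.

The picked gate is violated, since $-2(1-\eta)>-3$. In the second call it is fixed normally, and its partner $g$ is the only abnormal free source.

This call picks the partner with probability at least $1/d$. Its first call then imposes $g=(1-\eta)g+1$. Hence $o_k=g=1/\eta$ and $y_1=-1$. As in Lemma 1, all other inputs are positive and all other pairs have $f=g=0$.

The picked gate is violated, since $0<f+1$. Switching it gives a clean face and a call of type $1$. □

We start with all gates free and a policy that makes the initial call of type $1$. Applying the lemmas repeatedly defines successive generations of calls. The calls in one generation are distinct, because each second call branches from a unique maximal chain of first calls. Each is preceded by its own switch. Since every call uses fresh randomness, the lower bounds on the expected numbers of descendants multiply.

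**Theorem 1** (Exponential lower bound). *There is $c>0$ such that, for all large $d$, some binary max-only LEMM with at most $d$ gates and spectral gap at least $c/\ln d$ has an initial policy with $\mathbb EN=2^{\Omega(d)}$.*

*Proof.* Use Example 1 with $\ell=144$ and $M=\lfloor d/(9B)\rfloor$. Its cycles give $\gamma\le(8/27)^{1/O(\log d)}\le1-c/\ln d$.

By Lemma 2, each generation at least doubles the expected number of calls, and it increases the depth by at most $\ell$. Therefore $\mathbb EN\ge2^{\lfloor M/(B\ell)\rfloor}=2^{\Omega(d)}$. □

**Theorem 2** (Nearly exponential lower bound). *There is $c'>0$ with the following property. For every fixed integer $R\ge4$ and all large $d$, some binary max-only LEMM with at most $d$ gates and spectral gap at least*

$$\frac{c'\ln\ln d}{R\ln d}$$

*has an initial policy with $\mathbb EN\ge\exp(\Omega_R(d^{1-3/R}))$.*

*Proof.* Use Example 2 with

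$$\mu=\lceil(12kd)^{1/R}\rceil,\qquad\ell=24k\mu,\qquad M=\Big\lfloor\frac d{3kB}\Big\rfloor,\qquad\eta=\frac1{\lceil\sqrt{\ln d}\,\rceil}.$$

The short cycles have geometric mean $1-\Omega(1/\sqrt{\log d})$. The long cycles have geometric mean at most

$$(4\eta)^{1/O(R\log d)}\le1-\Omega\Big(\frac{\log\log d}{R\log d}\Big).$$

This proves the bound on the gap.

A *round* consists of $R$ applications of Lemma 2 and one of Lemma 3. It leads from type $1$ to type $1$ and increases the depth by at most $R\ell+2\le k\ell$. It multiplies the expected number of calls by at least $\mu^R/(6kd)\ge2$. The number of available rounds is $\lfloor M/(Bk\ell)\rfloor=\Omega_R(d^{1-3/R})$. □

**Remark 2.** Example 1 is easy for Value Iteration. Every coordinate of its solution is $\pm3$, and the error shrinks by a factor $2/3$ every $O(\log d)$ iterations. Starting from $\mathbf 0$, rounding gives the exact solution after $O(\log d)$ iterations.

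**Remark 3.** Both theorems also hold if the second call releases the switched gate. That gate is then a free normal source, so the types are unchanged. In Lemma 3, the released $f$-gate prefers its normal option when $g=1/\eta$.

They also hold for SPI of [1] after a uniformly random renumbering of the gates. That algorithm is Algorithm 1 with the picks made in a common order. Whether a recursion path is counted above depends only on the picks along it, and these have the same distribution in both algorithms.

## 4 Upper Bounds

A fixed spectral gap does not make improving switches acyclic, so the analyses of [4, 7] do not apply.

**Example 3** (A cycle of improving switches). Let $y_{j+1}=1+\frac23\max\{y_j,-y_j\}$, with indices modulo $3$. Suppose gate 1 is abnormal and gate 3 is normal. By (2), the signs of $(y_1,y_2,y_3)$ are $(+,-,+)$ for both options of gate 2. Starting with only gate 1 abnormal, we may therefore switch gate 2 and then gate 1. This rotates the policy, so six such switches form a cycle.

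Instead, we show that each gate is strongly influenced by few gates. This limits the number of orders in which a given set of gates can be switched along one recursion path.

### 4.1 Influence and recursion paths

Throughout this section the gap is at least $\delta$, and we use the rescaled variables of Proposition 1. Each affine row then has absolute sum at most $\theta=1-\delta/2$. A gate $j$ has option values $\alpha x_l$ and $\beta x_{l'}$ with $0<\alpha,\beta\le\theta$. Write

$$\Delta_j(\mathbf x)=\alpha x_l-\beta x_{l'}.$$

A vector *uses* an option at $j$ if $x_j$ equals that option's value. Two vectors are *compatible at $j$* if both satisfy its min or max equation, or if they use a common option.

Let $p=(2\ln4)/\delta$, so that $\theta^p\le1/4$. Define a nonnegative $n\times n$ matrix $\mathbf W$ as follows:

- an affine row has entries $W_{jl}=\theta^{p-1}|q_{jl}|$;
- a gate row has the entry $\theta^p$ at each of its two neighbors.

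The row sums of $\mathbf W$ are at most $1/2$. Hence those of $\mathbf G=\sum_{t\ge0}\mathbf W^t$ are at most $2$. Set $w_{ji}=(4/\delta)\,G_{ji}^{1/p}$ and $\lambda=8/\delta$. Then

$$\sum_i w_{ji}^p\le\lambda^p\quad\text{for every }j.\tag{4}$$

**Lemma 4** (Few strong influences). *Let $\mathbf x,\mathbf x'$ satisfy all affine equations, let $\mathbf e=\mathbf x-\mathbf x'$, and let $A$ be a set of gates. Suppose the two vectors are compatible or equal at every gate outside $A$.*

1. *We have $\|\mathbf e\|=\max_{i\in A}|e_i|$ (zero if $A$ is empty), and $|e_j|^p\le\|\mathbf e\|^p\sum_{i\in A}G_{ji}$ for all $j$.*
2. *If $A=\{i\}$ and each vector uses some option at $i$, then every gate $j$ satisfies*
$$|\Delta_j(\mathbf x)-\Delta_j(\mathbf x')|\le w_{ji}\,|\Delta_i(\mathbf x)|.$$

*Proof.* (1) At an affine variable, $|e_j|\le\sum_l|q_{jl}||e_l|$. At a gate outside $A$, we have $|e_j|\le\theta\max\{|e_l|,|e_{l'}|\}$. Thus $|e_j|\le\theta\|\mathbf e\|$ outside $A$, which gives the first claim.

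Let $h_j=|e_j|^p$. The same inequalities and Hölder's inequality give $\mathbf h\le\mathbf W\mathbf h+\|\mathbf e\|^p\mathbf 1_A$. Iterating yields $\mathbf h\le\|\mathbf e\|^p\mathbf G\mathbf 1_A$.

(2) Evaluate at $\mathbf x$ an option that $\mathbf x'$ uses at $i$. The result is within $\theta\|\mathbf e\|$ of $x'_i$ and within $|\Delta_i(\mathbf x)|$ of $x_i$. Since $\|\mathbf e\|=|e_i|$, we obtain $\|\mathbf e\|\le(2/\delta)|\Delta_i(\mathbf x)|$. Finally, $\mathbf W\mathbf G\le\mathbf G$ gives

$$|\Delta_j(\mathbf e)|^p\le2^p(\mathbf W\mathbf h)_j\le2^p\|\mathbf e\|^pG_{ji}.\qquad\square$$

*Recursion paths.* Attach an independent random seed to every node of the complete binary recursion tree. The seed selects a gate uniformly among those not picked at the node's ancestors.

A set $T=\{t_1<\dots<t_m\}$ specifies a path: after the $t$-th pick, enter the second call if $t\in T$ and the first call otherwise. We say that $T$ is *realized* if all these second calls are executed. Thus $N$ is the number of realized sets, including the empty set.

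For fixed $T$, the picks along its path form a uniformly random sequence of distinct gates, independent of the seeds off the path. We will condition on:

- the seeds off the path;
- the picks at positions outside $T$;
- the set $S$ of picks at positions in $T$.

All $m!$ orders of $S$ remain equally likely. Call an order $(i_1,\dots,i_m)$ *valid* if it realizes $T$.

For a valid order, let $\mathbf z_u$ be the solution of the face of the call that picks $i_u$. Let $\mathbf s_u$ be the solution of the face of its first call.

**Lemma 5.** *Every valid order has the following properties.*

1. *Given the conditioning, $\mathbf z_u$ is determined by $i_1,\dots,i_{u-1}$.*
2. *At every gate other than $i_u$, the vector $\mathbf s_u$ is compatible with $\mathbf z_u$ and, if $u<m$, with $\mathbf s_{u+1}$.*
3. *We have $\Delta_{i_u}(\mathbf s_u)\ne0$. If $u>1$, then $\Delta_{i_u}(\mathbf s_{u-1})\,\Delta_{i_u}(\mathbf s_u)\le0$.*

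*Proof.* (1) The face depends only on the earlier picks and the policies returned by earlier calls off the path. The conditioned seeds and the earlier picks determine those policies.

(2) The faces of $\mathbf z_u$ and $\mathbf s_u$ differ only at $i_u$. Next compare $\mathbf s_u$ with $\mathbf s_{u+1}$. Gates picked before position $t_u$ are fixed identically in both faces. Gates picked at positions $t_u+1,\dots,t_{u+1}$ are fixed according to the returned policy with value $\mathbf s_u$, so both vectors use a common option there. All remaining gates other than $i_u$ are free in both faces.

(3) Gate $i_u$ is strictly violated at $\mathbf s_u$. If $u>1$, its option was inherited from the policy with value $\mathbf s_{u-1}$, where it was free and hence not violated. □

### 4.2 Extending the subexponential bound

**Theorem 3.** *For $0<\delta\le1$, let $H=\frac1\delta\ln\frac2\delta$. Then*

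$$\Phi(d,\delta)\le\exp\big(2e^{14H}\sqrt d\,\big).$$

*Proof.* Fix $T$ and condition as above. For a valid order, put $\varepsilon_u=|\Delta_{i_u}(\mathbf s_u)|>0$. By Lemmas 4 and 5, every gate $j$ satisfies

$$|\Delta_j(\mathbf z_u)-\Delta_j(\mathbf s_u)|\le w_{ji_u}\varepsilon_u,\qquad
|\Delta_j(\mathbf s_{u+1})-\Delta_j(\mathbf s_u)|\le w_{ji_u}\varepsilon_u.\tag{5}$$

We also have

$$\varepsilon_{u+1}\le w_{i_{u+1}i_u}\,\varepsilon_u,\qquad
\varepsilon_u\le2\lambda\,|\Delta_{i_u}(\mathbf z_u)|.\tag{6}$$

The first inequality follows from (5) and the sign change in Lemma 5. The second follows from Lemma 4 with $\mathbf x=\mathbf z_u$, since $1+w_{ii}\le2\lambda$.

*Describing a valid order.* Suppose $i_1,\dots,i_{u-1}$ are known, so $\mathbf z_u$ is known. Let $j$ maximize $|\Delta_j(\mathbf z_u)|$ over the remaining gates of $S$, with ties broken by index. If $j=i_u$, we have identified the next gate.

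Otherwise $j=i_v$ for some $v>u$. By Lemma 5, $\Delta_j$ vanishes somewhere on the polygonal path through $\mathbf z_u,\mathbf s_u,\dots,\mathbf s_v$. Using (6), the choice of $j$, and then (5), we obtain

$$\varepsilon_u\le2\lambda|\Delta_j(\mathbf z_u)|\le4\lambda\sum_{r=u}^{v-1}w_{ji_r}\varepsilon_r.$$

Since $\sum_{a\ge1}2^{-a}=1$, some $r=u+a-1$ in this sum satisfies $w_{ji_r}\varepsilon_r\ge2^{-a}\varepsilon_u/(4\lambda)$. Repeated use of (6) gives

$$w_{ji_r}\,w_{i_ri_{r-1}}\cdots w_{i_{u+1}i_u}\ge(8\lambda)^{-a}.\tag{7}$$

Raise the left side to the power $p$ and sum over all sequences of $a$ gates. By (4), the sum is at most $\lambda^{pa}$. Hence at most $(8\lambda^2)^{pa}$ sequences satisfy (7).

Thus every valid order continues with a segment of some length $a\ge1$, taken from a list determined by its prefix and by $a$. Including the case $j=i_u$, this list has at most $\big(2(8\lambda^2)^p\big)^a$ members. There are at most $2^m$ choices for the sequence of segment lengths. The number of valid orders is therefore at most $K^m$, where $K=4(8\lambda^2)^p$.

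*Summing over paths.* It follows that

$$\mathbb EN\le\sum_{m}\binom dm\frac{K^m}{m!}\le\sum_m\frac{(Kd)^m}{(m!)^2}\le e^{2\sqrt{Kd}}.$$

Finally, $8\lambda^2=512/\delta^2\le(2/\delta)^9$ and $\ln4\le2H$. Hence $\ln K\le(2+18\ln4)H\le28H$. □

**Remark 4.** With $K=1$, the sum $\sum_m\binom dm/m!$ is the classical expression in the analysis of Random-Facet; see [3, 4]. Singling out a gate with the largest discrepancy is in the spirit of the elimination arguments in [1, 5, 12]. Here that gate need not be switched next, and (7) bounds the number of alternatives.

### 4.3 Excluding exponential behavior

Theorem 3 gives nothing when $\delta$ has order $1/\log d$, because $w_{ji}$ contains a factor $1/\delta$. The amplifier in Example 2 shows that this factor can occur. However, it needs two strongly coupled gates to be picked close together in time. We now show that this is too rare to sustain exponential growth.

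Call a set $A$ of gates *weakly coupled* if

$$\sum_{i,j\in A,\ i\ne j}G_{ji}\le9^{-p}.$$

**Lemma 6.** *Start from any call, consider its next $L$ levels, and fix $T\subseteq[L]$. Condition as in Section 4.1. If the set $A$ of the $L$ picks on the path is weakly coupled, then at most one order is valid.*

*Proof.* Let $F$ be the face of the starting call, and write $\|\mathbf x\|_A=\max_{j\in A}|x_j|$.

*Eliminating the other variables.* For $j\in A$, an option $a\in\{1,2\}$ and a vector $\mathbf x$, modify $F$ as follows. Fix $j$ to option $a$, and replace each gate $i\in A\setminus\{j\}$ by the constant $x_i$. Let $U_j^a(\mathbf x)$ be coordinate $j$ of the resulting solution. By Lemma 4(1), applied to $A\setminus\{j\}$,

$$|U_j^a(\mathbf x)-U_j^a(\mathbf x')|\le\tfrac19\|\mathbf x-\mathbf x'\|_A.\tag{8}$$

Put $D_j=U_j^1-U_j^2$. These functions depend only on $F$ and $A$.

Suppose $\mathbf x$ solves a face obtained from $F$ by fixing some gates of $A$. If $\mathbf x$ uses option $a$ at $j$, then $x_j=U_j^a(\mathbf x)$ by uniqueness.

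We claim that $D_j(\mathbf x)$ and $\Delta_j(\mathbf x)$ have the same sign, including zero. By symmetry, assume $a=1$. Let $\tilde{\mathbf x}$ solve the system defining $U_j^2(\mathbf x)$, and let $\mathbf e=\mathbf x-\tilde{\mathbf x}$. Then

$$D_j(\mathbf x)=e_j=\Delta_j(\mathbf x)+\beta e_{l'}.$$

Lemma 4(1), applied to $\{j\}$, gives $\|\mathbf e\|=|e_j|$. Hence $|D_j(\mathbf x)-\Delta_j(\mathbf x)|\le\theta|D_j(\mathbf x)|$, which proves the claim. In particular, if $\mathbf x$ satisfies the max (or min) equation at $j$, then $x_j$ is the maximum (or minimum) of $U_j^1(\mathbf x)$ and $U_j^2(\mathbf x)$.

Now take two such face solutions $\mathbf x,\mathbf x'$ that are compatible except at $i\in A$. By (8), they differ by at most $\frac19\|\mathbf x-\mathbf x'\|_A$ on $A\setminus\{i\}$. At $i$, they differ by at most this amount plus $|D_i(\mathbf x)|$. Hence $\|\mathbf x-\mathbf x'\|_A\le\frac98|D_i(\mathbf x)|$, and (8) gives

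$$|D_j(\mathbf x)-D_j(\mathbf x')|\le\tfrac14|D_i(\mathbf x)|\qquad(j\in A).\tag{9}$$

*Recovering the order.* For a valid order, put $\xi_u=|D_{i_u}(\mathbf s_u)|$. By the claim, Lemma 5(3) holds with $D$ in place of $\Delta$. Together with (9), it gives

$$\xi_u>0,\qquad\xi_{u+1}\le\tfrac14\xi_u,\qquad|D_{i_u}(\mathbf z_u)|\ge\tfrac34\xi_u.$$

For $v>u$, we have $D_{i_v}(\mathbf s_{v-1})D_{i_v}(\mathbf s_v)\le0$. Summing (9) along $\mathbf z_u,\mathbf s_u,\dots,\mathbf s_v$ therefore yields

$$|D_{i_v}(\mathbf z_u)|\le\frac14\Big(\xi_u+\sum_{r=u}^{v-1}\xi_r\Big)\le\frac7{12}\,\xi_u<\frac34\,\xi_u.$$

So $i_u$ is the unique remaining gate of $S$ that maximizes $|D_j(\mathbf z_u)|$. By Lemma 5(1), this determines the order inductively. □

**Theorem 4.** *If $\delta\ge25/\ln d$, then $\Phi(d,\delta)\le\exp(O(d/\sqrt{\log d}))$.*

*Proof.* Let $d$ be large and set $L=\lfloor\frac14\log_2d\rfloor$. The assumption gives

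$$9^p=\exp(2\ln4\cdot\ln9/\delta)\le d^{1/4}.$$

Consider a call with $d'\ge d^{3/4}$ free gates. For each fixed $T\subseteq[L]$, the set $A$ is a uniformly random $L$-subset of these gates. Since the row sums of $\mathbf G$ are at most $2$,

$$\mathbb E\sum_{i,j\in A,\ i\ne j}G_{ji}\le2d'\cdot\frac{L(L-1)}{d'(d'-1)}\le\frac{2L^2}{d'}.$$

By Markov's inequality, $A$ fails to be weakly coupled with probability at most $2L^2d^{-1/2}$. By Lemma 6, the expected number of calls $L$ levels below the given call is at most

$$\sum_{m=0}^L\binom Lm\Big(\frac1{m!}+\frac{2L^2}{\sqrt d}\Big)\le e^{2\sqrt L}+2L^2d^{-1/4}\le e^{2\sqrt L}+1.$$

Apply this estimate repeatedly until fewer than $d^{3/4}$ gates are free. Each remaining level at most doubles the number of calls. Therefore

$$\mathbb EN\le\big(e^{2\sqrt L}+1\big)^{d/L}\,2^{d^{3/4}}=\exp\big(O(d/\sqrt{\log d})\big).\qquad\square$$

**Corollary 5.** *The bounds in Figure 1 hold as $d\to\infty$.*

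*Proof.* For the first two rows, combine Theorem 3 with the lower bound $\Phi(d,1)\ge2^{\Omega(\sqrt d)}$ of Section A. In the second row, $H=o(\log d)$. For the third row, apply Theorem 2 with arbitrarily large fixed $R$, and Theorem 4. The last row follows from Theorem 1 and $N\le2^d$. □

## 5 Discussions

The two thresholds have different causes. A binary circuit that responds to any one of $\Omega(d)$ leaves has depth $\Omega(\log d)$, and after preconditioning it attenuates signals by a factor $e^{-\Omega(\delta\log d)}$. Reversing a leaf regains a constant factor, which suffices while $\delta\log d$ is a small constant. An amplifier can regain a factor of order $1/\delta$, which suffices while $\delta\log d$ is small compared with $\log(1/\delta)$. But it needs one particular gate to be picked, so the resulting growth falls short of exponential.

The second condition compares $\log d$ with $\frac1\delta\log\frac1\delta$. This is the same expression that governs Policy Iteration for stochastic games in [1, Theorem 4].

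Our upper bounds use the binary assumption through the row sums of $\mathbf W$. They do not cover gates with unboundedly many options, since replacing such gates by binary trees can shrink the spectral gap. That case, and the exact constants in the two thresholds, remain open.

## A The square root is necessary for every gap

For completeness, we show that $\Phi(d,1)\ge2^{\Omega(\sqrt d)}$. The bounds of this order in [4, 8] use abstract instances, so we give an LEMM directly.

Give each of $d$ gates an independent uniform label, consisting of a stage $j\in[k]$ and a sign $a_i\in\{\pm1\}$. With $\eta=1/(4d)$, set

$$y_1=1,\qquad x_i=\max\{0,-y_j\}\ \ (i\text{ in stage }j),\qquad y_{j+1}=1+(1+\eta)\sum_{i\text{ in stage }j}a_ix_i.$$

The dependency graph is acyclic, so $\gamma=0$. The option $0$ is normal and the option $-y_j$ is abnormal. Here a call has *type $j$* if:

- in every stage, the signs of the abnormally fixed gates sum to zero;
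- the abnormal free gates are exactly the free gates of stage $j$.

Follow the first calls from a call of type $j<k$. Only the signed sum of stage $j$ changes. Whenever it moves from $0$ to $1$, the solution of the first call has $y_1=\dots=y_j=1$ and $y_{j+1}=-\eta$. The next input is at least $1-(1+\eta)\eta d\ge1/2$, and all later inputs equal $1$. The picked gate is violated, and the second call has type $j+1$.

Now average over the labels. Along any fixed recursion path, the labels of the picks are independent and uniform. They alone determine whether the path consists of the transitions just described.

Among $Ck$ picks, the number from stage $j$ is binomial with mean $C$, and their signs form a simple random walk. By recurrence, the expected number of moves from $0$ to $1$ tends to infinity with $C$, uniformly in $k$. Fix an integer $C$ for which it is at least $2$, and let $k=\lfloor\sqrt{d/C}\rfloor$.

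Starting from type $1$, the $k-1$ generations use at most $d$ picks. The expected number of calls of type $k$ is therefore at least $2^{k-1}$. Some labeling attains this average, and for that labeling $\mathbb EN\ge2^{\Omega(\sqrt d)}$. □
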